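\documentclass[leqno,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{Step #1.}\ }
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{The Cost of Approximate Null-Controllability for Heat Equations
with Piecewise Constant Markov Switch Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\footnotesize\textbf{Abstract}}\end{center}

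{\footnotesize We consider the heat equation on an interval, controlled from a
subinterval, with a bounded potential switched by a finite irreducible Markov
chain. The controls are adapted to the chain, and the potentials of the various
modes differ by step functions. Let $k$ be the largest number of discontinuity
points of these differences on one side of the closed control interval. The
system is always approximately controllable. It is exactly null-controllable, by
controls having a moment of some positive order, if and only if $k=0$. Our main
result measures the gap between the two properties. For $k\geq1$, the logarithm
of the cost of driving the unit ball to within $\varepsilon$ of zero is, up to
constant factors,
\[
(\log1/\varepsilon)^{3^{k}/2}\big/(\log\log1/\varepsilon)^{3^{k}-1}.
\]
The upper bound holds along every switching path and the lower bound holds for
moments of every positive order. The same law holds on cylinders of any dimension
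when the potential depends only on the axial variable.}

\begin{center}{\footnotesize\textbf{R\'esum\'e}}\end{center}

{\footnotesize On consid\`ere l'\'equation de la chaleur sur un intervalle, avec
un contr\^ole adapt\'e localis\'e et un potentiel born\'e pilot\'e par une
cha\^{\i}ne de Markov finie irr\'eductible. Les potentiels des diff\'erents modes
diff\`erent par des fonctions en escalier. Le syst\`eme est toujours
approximativement contr\^olable. Il est exactement contr\^olable \`a z\'ero, par
des contr\^oles ayant un moment d'ordre positif, si et seulement si ces
diff\'erences n'ont aucun saut hors de l'intervalle de contr\^ole ferm\'e. Dans
le cas contraire, on d\'etermine l'ordre exact du logarithme du co\^ut de la
z\'ero-contr\^olabilit\'e approch\'ee.}

\section{Introduction}

We measure the gap between approximate and exact null-controllability for Markov
switch processes whose continuous component is a temperature or concentration
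profile. The mode $\Gamma$ is an irreducible Markov chain on a finite set. The
profile $X$ solves a heat equation on $(0,1)$ whose potential depends on the
current mode. The control acts on a subinterval. It may use the past of $\Gamma$,
but not its future.

For finite-dimensional switch systems, invariance criteria for the approximate
properties are given in \cite{GM} and \cite{GGR}. Goreac \cite{G} characterizes
exact null-controllability by a Riccati metric and shows that it does not follow
from approximate controllability. In his example, one coordinate escapes the
control for good at the first jump. Two questions arise. Can the properties
differ when the chain is irreducible and every mode, taken alone, is
null-controllable in arbitrarily short time? When they differ, what is the price
of a given precision?

Related work concerns deterministic equations and Brownian noise. The heat
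equation with a known bounded potential is null-controllable (\cite{FI}), and its
approximate controls are estimated in \cite{FCZ}. For finite-dimensional It\^o
systems with constant coefficients, approximate and exact null-controllability
coincide (\cite{LW1}). For the stochastic heat equation with one localized
control, null-controllability was conjectured in \cite[Section 12.2]{LZ}. It
holds for space-independent noise coefficients (\cite{Lu}) and for analytic ones
on the torus (\cite{LW2}). Huang and Liu \cite{HL} have recently given
counterexamples for every Gevrey order larger than $1$. Theirs is the closest
negative result that we know. To our knowledge, the order of the cost has not been
determined for any parabolic equation that loses null-controllability because its
controls must be adapted.

The aim of this paper is to answer both questions when the potentials of the
modes differ by step functions. Call interfaces the discontinuity points of these
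differences. Let $k$ be the largest number of interfaces on one side of the closed
control interval. If $k\geq1$, the logarithm of the worst-case cost of the
precision $e^{-m}$ is comparable to
\begin{equation}\label{Lambda}
\Lambda_k(m):=\frac{m^{3^k/2}}{(\log m)^{3^k-1}}
\end{equation}
(Theorem \ref{main}). Thus each additional interface triples the exponent. The
order is the same whether error and cost are measured by moments of any positive
order or in the worst case over the paths. As an application, exact null controls
with a finite moment exist for all initial data if and only if $k=0$, while
approximate controllability always holds (Theorem \ref{noneq}). The equation has
no noise term, and the switched part of the potential may be arbitrarily small.

Several ingredients are classical. We describe adapted processes path by path, as
in \cite{CFJ} and \cite{G}. Testing a control against an untimely jump is the idea
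of \cite[Section 3.3]{G}. The trade-off between unstable poles and reaction time
goes back to Bode (see \cite{FL}), and the design of filters by interpolation to
\cite{Z}. Solving the heat equation sideways is the basis of \cite{LMR}. What we
add is a way of carrying these trade-offs across successive switched interfaces,
with matching losses in the upper and lower bounds.

Section \ref{S2} contains the model, the tools and the controllability notions.
The main theorem is stated in Section \ref{S31}. The upper bound is proved in
Section \ref{S32} and the lower bound in Section \ref{S33}. Section \ref{S34}
gives the criterion for exact null-controllability and an example. Section
\ref{S35} treats cylinders.

\section{Model and Preliminaries}\label{S2}

\subsection{The Model}

Let $\Gamma$ be a Markov chain on a finite set $E$, started at $\gamma_0$, with
jump rates $q(\gamma,\theta)$. A transition $\gamma\to\theta$ is \emph{permitted}
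if $q(\gamma,\theta)>0$. We assume that the chain is irreducible. In contrast with
\cite{G}, the number of jumps is not capped. The natural filtration is
$(\mathcal F_t)$. We fix $T>0$ and $0<\alpha<\beta<1$, write $\|\cdot\|$ for the
norm of $L^2(0,1)$, and consider
\begin{equation}\label{eq}
\left\{\begin{array}{l}
\partial_tX=\partial_x^2X+a(\Gamma_t,x)X+1_{(\alpha,\beta)}u
\quad\text{on }(0,T)\times(0,1),\\
X(t,0)=X(t,1)=0,\qquad X_0=y\in L^2(0,1).
\end{array}\right.
\end{equation}
A control is \emph{admissible} if it is progressively measurable and its norm
$\|u\|_{L^2}$ in $L^2((0,T)\times(\alpha,\beta))$ is almost surely finite. The
equation is solved path by path.

Our standing assumption is that
\[
a(\gamma,x)=V(x)+b(\gamma,x),
\]
where $V=a(\gamma_0,\cdot)$ is real and bounded, and each $b(\gamma,\cdot)$ is a
real step function with finitely many steps. An \emph{interface} is a point at
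which some $b(\gamma,\cdot)$ jumps. The two \emph{sides} are $(0,\alpha)$ and
$(\beta,1)$, and $k$ is the larger of their numbers of interfaces.

The sides are exchanged by $x\mapsto1-x$, so we only set notation for the right
one. While working on one side, we use $k$ for its own number of interfaces. These
are $x_1<\dots<x_k$, and we put $x_0=\beta$, $x_{k+1}=1$. On the \emph{layer}
$I_r=(x_r,x_{r+1})$, $0\leq r\leq k$, the function $b(\gamma,\cdot)$ is a constant
$b_r(\gamma)$. We call $I_k$ the \emph{outermost} layer. We let $d$ be the least
length of a layer and set
\[
g_r(t):=\exp\int_0^tb_r(\Gamma_{t'})\,dt'.
\]
The letters $c,C$ denote positive constants depending on the system and on $T$.

\subsection{Technical Preliminaries}

\textbf{Paths.} A path $\omega$ is a finite list of jump times in $(0,T)$ and of
post-jump modes. We write $\omega^t$ for $\omega$ with the jumps after $t$ removed,
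and $\omega\oplus(t,\theta)$ for $\omega$ with one more jump appended. If two paths
agree before $t$, so do the values of a progressive control (see \cite{J}), and
hence so do the solutions of (\ref{eq}). Let
$\gamma\to\theta_1\to\dots\to\theta_j$ be permitted transitions, with
$0\leq j\leq|E|$. For every measurable $\Phi\geq0$,
\begin{equation}\label{paths}
\EE\Big[1_{\Gamma_t=\gamma}\int_{t<t_1<\dots<t_j<T}
\Phi\big(\omega^t\oplus(t_1,\theta_1)\oplus\dots\oplus(t_j,\theta_j)\big)\,
dt_1\dots dt_j\Big]\leq C\,\EE[\Phi].
\end{equation}
Indeed, given $\mathcal F_t$, the density of making exactly these jumps after $t$
is bounded below.

\smallskip
\textbf{Deterministic equations.} We use two known facts on the heat equation with
a bounded deterministic potential, which may depend on $(t,x)$.
\begin{itemize}
\item[(D1)] It is null-controllable from $(\alpha,\beta)$ in any positive time, by
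a control linear in the initial datum. The cost is bounded in terms of that time
and of the supremum norm of the potential (\cite{FI}).
\item[(D2)] If a solution without source on $(t_0,t_1)\times I$ vanishes on
$(t_0,t_1)\times I'$, where $I'\subset I$ are nonempty open intervals, then it
vanishes on $(t_0,t_1)\times I$ (\cite{SS}).
\end{itemize}

\textbf{Laplace transforms.} We put $\widehat f(s)=\int e^{-st}f(t)\,dt$ and
$\|f\|_\nu=\|e^{\nu t}f\|_{L^2}$, where the $L^2$ norm is taken in all the
variables of $f$. Up to a constant, $\|f\|_\nu$ is the $L^2$ norm of $\widehat f$
on $\re s=-\nu$. Let
\[
\rho=\rho(s):=\re\sqrt s=\sqrt{(|s|+\re s)/2},\qquad\langle s\rangle:=1+|s|.
\]
Let $S(\cdot,x';s)$ be the solution of
\begin{equation}\label{ode}
w''=(s-V)w
\end{equation}
with $w(x')=0$ and $w'(x')=1$. It is entire in $s$. The usual Volterra estimates
(\cite[Chapter 1]{PT}) give
\begin{equation}\label{asym}
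S=\frac{\sinh(\sqrt s(x-x'))}{\sqrt s}
+O\Big(\frac{e^{\rho|x-x'|}}{\langle s\rangle}\Big),\qquad
\partial_xS=\cosh(\sqrt s(x-x'))
+O\Big(\frac{e^{\rho|x-x'|}}{\langle s\rangle^{1/2}}\Big).
\end{equation}
They also give, for every solution of (\ref{ode}),
\begin{equation}\label{growth}
\langle s\rangle^{1/2}|w(x)|+|w'(x)|\leq
Ce^{\rho|x-x'|}\big(\langle s\rangle^{1/2}|w(x')|+|w'(x')|\big).
\end{equation}
By rescaling, on an interval $Z$ of length $l\leq1$,
\begin{equation}\label{local}
\sup_Z\big(|w|+l|w'|\big)\leq C\Big(\frac1l\int_Z|w|^2\Big)^{1/2}
\qquad\text{if }|s|\leq l^{-2}.
\end{equation}
The $j$-th Dirichlet eigenvalue of $\partial_x^2+V$ on such an interval is simple
and lies within $\|V\|_\infty$ of $-(\pi j/l)^2$.

\begin{lemma}\label{hardy}
Let $f$ belong to the Hardy space $H^2(\re s>s_0)$, where $s_0\in\RR$, with
boundary $L^2$ norm at most $A$. Let $s\geq s_0+1$ be real.

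(i) Assume that $f$ has $L^2$ norm at most $A'$ on a boundary set whose harmonic
measure at $s$ is $\mathfrak h$. Then
$|f(s)|\leq e^{-\ell\mathfrak h}(A+e^\ell A')$ for all $\ell\geq0$.

(ii) If $f$ vanishes at distinct points $z_j\in(s_0,s)$, then
$|f(s)|\leq A\prod_j\frac{s-z_j}{s+z_j-2s_0}$.
\end{lemma}

\begin{proof}
Evaluation at $s$ has norm at most $1$. For (i), multiply $f$ by the outer function
of modulus $e^\ell$ on the given set and $1$ elsewhere. For (ii), divide $f$ by the
Blaschke product of the $z_j$ (see \cite[Chapter II]{Ga}).
\end{proof}

\subsection{Controllability Notions and Their Cost}

For a random variable $\xi\geq0$, let $[\xi]_p=(\EE\,\xi^p)^{1/p}$ if
$0<p<\infty$, and let $[\xi]_\infty$ be its essential supremum.

\begin{definition}
(i) The system (\ref{eq}) is approximately controllable if, for every $y$, the
states $X_T$ produced by admissible controls with $\EE\|u\|_{L^2}^2<\infty$ are
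dense in $L^2(\Omega,\mathcal F_T;L^2(0,1))$.

(ii) For $0<p\leq\infty$ and $\varepsilon\geq0$, the cost of the precision
$\varepsilon$ is
\[
\mathcal C_p(y,\varepsilon):=\inf\big\{[\|u\|_{L^2}]_p:\ u\text{ admissible},\
[\|X_T\|]_p\leq\varepsilon\big\},\qquad
\mathcal C_p(\varepsilon):=\sup_{\|y\|\leq1}\mathcal C_p(y,\varepsilon).
\]

(iii) The system is exactly null-controllable in $L^p$ if
$\mathcal C_p(y,0)<\infty$ for every $y$.
\end{definition}

The usual notions correspond to $p=2$. The cost is nondecreasing in $p$.

\section{A Frequency Approach to the Cost of Null-Controllability}

\subsection{The Order of the Cost}\label{S31}

Recall the function $\Lambda_k$ from (\ref{Lambda}).

\begin{theorem}\label{main}
Assume that $k\geq1$.

(i) For every small $\varepsilon>0$ there is an admissible control, linear in $y$,
such that along every path
\[
\|X_T\|\leq\varepsilon\|y\|,\qquad
\|u\|_{L^2}\leq\exp\big(C\Lambda_k(\log1/\varepsilon)\big)\|y\|.
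\]

(ii) For every $p>0$ there is $c_p>0$ with the following property. Assume that $y$
does not vanish identically on the outermost layer of a side having $k$
interfaces. Then, for all $\varepsilon$ below a threshold depending on $y$ and
$p$,
\[
\mathcal C_p(y,\varepsilon)\geq\exp\big(c_p\Lambda_k(\log1/\varepsilon)\big).
\]
In particular, $\log\mathcal C_p(\varepsilon)\asymp\Lambda_k(\log1/\varepsilon)$
as $\varepsilon\to0$, for every $0<p\leq\infty$.
\end{theorem}

Here is an informal reading of the exponent, ignoring logarithms. A decay rate $R$
requires the cancellation of about $\sqrt R$ eigenvalues of size $R$. If switches
are not to be amplified, they must be answered within a time $R^{-3/2}$. Such a
fast answer, sent across a layer, has size $\exp(R^{3/2})$ at the preceding
interface. That interface must then be shielded at a rate $R'$ with
$\sqrt{R'}=R^{3/2}$, and so on.

\subsection{The Upper Bound}\label{S32}

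We first build a right inverse of the deterministic operator. No condition is
imposed at $x=0$, because the solution will be cut off inside the control interval.
An operator is \emph{causal} if its output before any time $t$ depends only on its
input before $t$.

\begin{lemma}\label{inverse}
There is a constant $K$ such that the following holds. Fix $\tau>0$. Let
$R=\pi^2(n+\frac12)^2$ with $n$ a large integer, and let
$L=K^2R^{3/2}/\log^2R$. There is a causal linear operator $\mathcal S_R$ on
$L^2(\RR_+\times(0,1))$ such that $w=\mathcal S_Rf$ solves
\[
\partial_tw-\partial_x^2w-Vw=f,\qquad w(t,1)=0,\qquad w(0,\cdot)=0,
\]
and has the following properties.

(a) $\|w\|_{L^2(\RR_+;H^1)}\leq CR^{1/8}e^L\|f\|_{L^2}$.

(b) If $f=0$ for $x>x'$, then
$\|w\|_{L^2(\RR_+;H^1(x'+d/2,1))}\leq e^{-c\sqrt R}\|f\|_{L^2}$.

(c) If $f$ is supported in $\RR_+\times Z$, with $Z$ an interval of length $1/R$,
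then
\[
R^{1/2}\|1_Zw\|_R+\|1_Z\partial_xw\|_R\leq CR^{-7/8}\|f\|_R.
\]

(d) If $f=0$ for $t>t_0$, then
$\|1_{t>t_0+\tau/2}\,w\|_{L^2}\leq e^{-R\tau/4}\|f\|_{L^2}$.
\end{lemma}

\begin{proof}
\step1 \emph{A filter.} Let $s_1,\dots,s_n\in(-R,R)$ be the Dirichlet eigenvalues
of $\partial_x^2+V$ on $(0,1)$ that exceed $-R$. Put $\sigma=KR^{3/2}/\log R$ and
\[
B(s)=\prod_{j=1}^n\frac{s-s_j}{s+3R},\qquad
G(s)=\exp\Big(L-\sqrt{L^2+s}+1-\sqrt{1+s/R^2}\Big).
\]
The function $G$ is holomorphic and nonzero off $(-\infty,-R^2]$. Since $\rho$ is
nondecreasing in $\re s$ and $L\geq R$,
\begin{equation}\label{G}
|G|\leq e^{L+1-\rho-\rho/R}\ \text{ on this domain},\qquad
|G|\leq e^{2-\rho/R}\ \text{ and }\ |B|\leq1\ \text{ on }\re s\geq-R.
\end{equation}
We have $|\log|B||\leq CR^{3/2}/\sigma$ for $|s|\geq\sigma$, and
$|\log|G||\leq C\sigma/L$ for $|s|\leq2\sigma$. Both ratios $R^{3/2}/\sigma$ and
$\sigma/L$ equal $(\log R)/K$. We fix $K$ so that $|B|^{\pm1}$ and $|G|^{\pm1}$
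are at most $R^{1/16}$ on these respective sets.

Let $\Psi$ be the sum of the principal parts of $1/(BG)$ at $s_1,\dots,s_n$. For
$|s|\geq2\sigma$,
\[
|\Psi(s)|=\Big|\frac1{2\pi i}\oint_{|z|=\sigma}\frac{dz}{B(z)G(z)(s-z)}\Big|
\leq R^{1/8}.
\]
The function $H=1/(BG)-\Psi$ is holomorphic on $|s|\leq2\sigma$. By the maximum
principle, $|H|\leq2R^{1/8}$ there. The rational function $\Pi=B\Psi$ has its only
pole at $-3R$, and $\Pi=1/G-BH$ on that disc. Hence
\begin{equation}\label{Pi}
|\Pi|\leq3R^{1/8}\ \text{ if }\re s\geq-R,\quad
|\Pi|\leq R^{1/4}\ \text{ if }|s|\geq2\sigma,\quad
|\Pi|\leq e^{C\sqrt R}\ \text{ if }|s+3R|=R.
\end{equation}
The filter is $F=1-G\Pi$. It equals $BGH$ on the disc, so it vanishes at every
$s_j$.

\step2 \emph{The operator.} Both kernels
\[
\mathcal G(x,x';s)=-\frac{S(x\wedge x',0;s)\,S(x\vee x',1;s)}{S(1,0;s)},\qquad
\mathcal V(x,x';s)=1_{x<x'}\,S(x,x';s)
\]
are right inverses of $s-\partial_x^2-V$ and vanish at $x=1$. The same is then true
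of
\[
\mathcal K=F\mathcal G+(1-F)\mathcal V,
\]
which has no pole in $\re s\geq-R$.

On $\re s=-R$ we have $|\sinh\sqrt s|\geq ce^\rho$. This is clear if $\rho\geq1$.
Otherwise, $|\im\sqrt s|=\sqrt{R+\rho^2}$ is close to $\pi(n+\frac12)$. By
(\ref{asym}) and (\ref{growth}), on this line
\[
|s|^{1/2}|\mathcal G|+|\partial_x\mathcal G|\leq Ce^{-\rho|x-x'|},\qquad
|s|^{1/2}|\mathcal V|+|\partial_x\mathcal V|\leq Ce^{\rho|x-x'|}.
\]
With (\ref{G}) and (\ref{Pi}), this yields, for $\re s=-R$,
\begin{equation}\label{kernel}
R^{1/2}|\mathcal K|+|\partial_x\mathcal K|\leq CR^{1/8}\times
\begin{cases}
e^{-\rho(x-x')}&\text{if }x>x',\\
1&\text{if }|x-x'|\leq1/R,\\
e^L&\text{in all cases.}
\end{cases}
\end{equation}
The same bounds hold for large $|s|$ in $\re s\geq-R$. So $\mathcal K$ and
$\partial_x\mathcal K$ are bounded in this half-plane, and the maximum principle
applies to them. We define $\mathcal S_R$ by
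$\widehat w(x,s)=\int_0^1\mathcal K(x,x';s)\widehat f(x',s)\,dx'$. This operator is
real, and it is causal by the Paley--Wiener theorem. Plancherel's identity gives (a)
and (c).

On the part $|\im s|\geq R$ of the line $\re s=-R$, one has $\rho\geq c\sqrt R$.
Seen from any point of the imaginary axis, this part has harmonic measure at least
$\frac12$. The two-constants theorem and the first case of (\ref{kernel}) give (b).

\step3 \emph{The tail.} The operator with symbol $F\mathcal G$ has norm at most
$CR^{1/8}$ for $\|\cdot\|_R$. Its contribution to (d) is therefore at most
$CR^{1/8}e^{-R\tau/2}\|f\|_{L^2}$. For the remaining symbol $G\Pi\mathcal V$, move
the Laplace inversion contour to $\re s=-R^2/2$, adding the circle $|s+3R|=R$. By
(\ref{G}) and (\ref{Pi}), its kernel at time $t>0$ is at most
\[
CR^3e^{L-R^2t/2}+e^{C\sqrt R-2Rt}.
\]
Since $L=o(R^2)$, this is at most $e^{-Rt}$ for $t\geq\tau/2$ and large $R$.
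Young's inequality gives (d).
\end{proof}

\begin{lemma}\label{commutator}
Let $\mathcal A$ be a causal operator of norm at most $A$ for $\|\cdot\|_R$. Let
$g=g(t)>0$ satisfy $|g'/g|\leq C$. For large $R$ and $0\leq\nu\leq R/2$, the
operator $g\mathcal Ag^{-1}-\mathcal A$ has norm at most $CA/R$ for
$\|\cdot\|_\nu$.
\end{lemma}

\begin{proof}
Let $1_i$ be the indicator of $[i/R,(i+1)/R)$. The block $1_i\mathcal A1_j$
vanishes if $i<j$. If $i\geq j$, its norm for $\|\cdot\|_\nu$ is at most
$CAe^{-(i-j)/2}$. In studying this block we may normalize $g(j/R)=1$. Then
$|g^{\pm1}-1|\leq CR^{-1}(1+i-j)e^{C(i-j)/R}$ on both intervals. The block of
$g\mathcal Ag^{-1}-\mathcal A$ thus has norm at most
$CAR^{-1}(1+i-j)e^{-(i-j)/4}$. It remains to sum over $i-j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Let $P=\partial_t-\partial_x^2-a(\Gamma_t,x)$. We construct a function $Y$ going
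from $y$ to $0$ such that $PY$ is very small outside the control interval. All
bounds are uniform over the paths. We start with the right side.

\step1 \emph{Parameters.} Put $m=\log(1/\varepsilon)$, $\tau=T/(3k+1)$ and
$T_r=3(k-r+1)\tau$. For a large constant $K_1$, define by descending induction
\[
\nu_k=K_1m,\quad R_k\approx K_1\nu_k,\qquad\text{and}\qquad
\nu_r=K_1L_{r+1},\quad R_r\approx(K_1\nu_r)^2\quad(1\leq r<k).
\]
Here $\approx$ means rounding up to the form $\pi^2(n+\frac12)^2$, and $L_r$ is
associated with $R_r$ by Lemma \ref{inverse}. For large $m$, these numbers decrease
with $r$ and lie between $m$ and a power of $m$. Moreover $\nu_r=o(L_r)$. Since
$L_k\asymp m^{3/2}/\log^2m$ and $L_r\asymp L_{r+1}^3/\log^2m$, we get
$L_1\asymp\Lambda_k(m)$.

\step2 \emph{Gluing the layers.} Let $Z_i=[x_i,x_i+1/R_i]$. Take a smooth partition
of unity $\chi_0,\dots,\chi_k$ on $[0,1]$ that passes from $\chi_{i-1}=1$ to
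$\chi_i=1$ inside $Z_i$. Its first and second derivatives there are $O(R_i)$ and
$O(R_i^2)$. Suppose that $(\partial_t-\partial_x^2-V-b_j(\Gamma_t))w_j=f$ on
$(\beta,1)$ for all $j$. Then, on $(\beta,1)$, the function
$P(\sum_j\chi_jw_j)-f$ is supported in $\bigcup_iZ_i$. On $Z_i$ it equals
\begin{equation}\label{error}
(b_{i-1}-b_i)\chi_{i-1}w_{i-1}-2\chi_i'\,\partial_x(w_i-w_{i-1})
-\chi_i''\,(w_i-w_{i-1}).
\end{equation}
We use this twice.

First, (D1) gives a controlled solution $v$ for the potential $V$ with $v(0)=y$ and
$v=0$ for $t\geq\tau$. Put $Y^0=\sum_j\chi_jg_jv$. Its errors (\ref{error}),
denoted by $h_i^0$, vanish for $t\geq\tau$ and have norm at most $CR_i^2\|y\|$.

Second, for $f$ supported in $(0,T)\times Z_r$, put
\[
Q_rf=\sum_j\chi_j\,g_j\,\mathcal S_{R_r}(g_j^{-1}f),
\]
and let $\mathcal E_{ir}f$ be its error on $(0,T)\times Z_i$. Lemma
\ref{inverse}(c) and Lemma \ref{commutator} bound the three terms of (\ref{error})
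for $i=r$:
\begin{equation}\label{diag}
\|\mathcal E_{rr}f\|_{\nu_r}\leq
C\big(R_r^{-11/8}+R_r^{-7/8}+R_r^{-3/8}\big)\|f\|_{\nu_r}.
\end{equation}
In the unweighted norm, Lemma \ref{inverse}(a) and (b) give
\begin{equation}\label{offdiag}
\|\mathcal E_{ir}\|\leq e^{2L_r}\quad(i<r),\qquad
\|\mathcal E_{ir}\|\leq e^{-c\sqrt{R_r}}\quad(i>r).
\end{equation}

\step3 \emph{Correcting the errors.} The error on $Z_r$ will be corrected until
time $T_r$ only. Let $\zeta_r(t)$ be a smooth cutoff equal to $1$ for
$t\leq T_r+\tau/2$ and to $0$ for $t\geq T_r+\tau$. We solve
\begin{equation}\label{fixed}
h_i=h_i^0-\sum_{r=1}^k\zeta_r\,\mathcal E_{ir}(1_{t<T_r}h_r),\qquad1\leq i\leq k,
\end{equation}
in the norm $\max_i\|\varpi_ih_i\|_{L^2}$, where
$\varpi_i(t)=e^{\nu_i(t-T_i+\tau)}$. Note that
$e^{-\nu_iT}\leq\varpi_i\leq e^{\nu_iT}$ on $[0,T]$. We bound each block $(i,r)$ of
(\ref{fixed}).
\begin{itemize}
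\item If $i=r$, its norm tends to $0$ as $m\to\infty$, by (\ref{diag}).
\item If $i>r$, its norm is at most $\exp(2\nu_rT-c\sqrt{R_r})$, by
(\ref{offdiag}). Here $r<k$, so $\sqrt{R_r}\geq K_1\nu_r$.
\item If $i<r$, then $\zeta_r$ is supported in $t\leq T_i-2\tau$, where
$\varpi_i\leq e^{-\nu_i\tau}$. The norm is at most
$\exp(-\nu_i\tau+2L_r+\nu_rT)$, and $\nu_i\geq K_1L_r$.
\end{itemize}
For large $K_1$, all these norms tend to $0$. Also,
$\|\varpi_ih_i^0\|_{L^2}\leq CR_i^2e^{-\nu_i\tau}\|y\|\leq\|y\|$. The Neumann
series therefore solves (\ref{fixed}), with $\|\varpi_ih_i\|_{L^2}\leq2\|y\|$.

Put $f_r=1_{t<T_r}h_r$ and $Y^+=Y^0-\sum_r\zeta_rQ_rf_r$. Then $Y^+(0)=y$ and
$Y^+(T)=0$. On $(\beta,1)$,
\[
PY^+=\sum_r1_{t\geq T_r}h_r-\sum_r\zeta_r'\,Q_rf_r.
\]
By Lemma \ref{inverse}(d), and for large $K_1$, this has $L^2$ norm at most
\[
C\sum_r\big(e^{-\nu_r\tau}+e^{\nu_rT-R_r\tau/4}\big)\|y\|\leq Ce^{-2m}\|y\|.
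\]
By Lemma \ref{inverse}(a), the norms of $Y^+$ in $L^2(0,T;H^1)$ and of $PY^+$ in
$L^2((0,T)\times(0,1))$ are at most $e^{3L_1}\|y\|$.

\step4 \emph{The control.} Construct $Y^-$ in the same way for the left side. On a
side without interfaces we simply take $g_0v$, which leaves no error on that side.
Let $\chi$ be smooth, equal to $0$ on $[0,\alpha]$ and to $1$ on $[\beta,1]$. Put
\[
Y=\chi Y^++(1-\chi)Y^-,\qquad u=1_{(\alpha,\beta)}PY.
\]
Every operator used is causal, and its restriction to $[0,t]$ depends measurably
on the path up to $t$ only. Hence $u$ is admissible. It is linear in $y$ and has
the announced bound. The difference $Y-X$ solves the Dirichlet problem with zero
initial datum and a source of norm at most $Ce^{-2m}\|y\|$. Since $Y(T)=0$, we get
$\|X_T\|\leq Ce^{-2m}\|y\|\leq\varepsilon\|y\|$.
\end{proof}

\subsection{The Lower Bound}\label{S33}

We work on a side with $k\geq1$ interfaces. By monotonicity we may fix
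$p\in(0,1]$, and constants may now depend on $p$. Let $u$ be admissible with
$[\|u\|_{L^2}]_p<\infty$. We freeze the mode after $T$ and apply on $[T,T+1]$ the
null control given by (D1). Thus $X$ is defined for all $t\geq0$ and vanishes after
$T+1$. The energy estimate and parabolic smoothing give, for $0<\eta<1$,
\begin{equation}\label{apriori}
\sup_x\|X(\cdot,x)\|_{L^2}\leq C(\|y\|+\|u\|_{L^2}),\qquad
\|X\|_{L^2(T+\eta,\infty;H^2)}\leq C\eta^{-1/2}\|X_T\|.
\end{equation}

Let $K_2$ be a large constant, and let $\mu$ be large in terms of $K_2$. Define by
descending induction
\[
R_k=\mu,\qquad\sigma_r=\frac{R_r^{3/2}}{K_2\log\mu},\qquad
\kappa_r=\frac{\sigma_r}{K_2\log\mu},\qquad
\sqrt{R_{r-1}}=\frac{d\kappa_r}{48}.
\]
Then $\mu\leq R_r\leq\kappa_r\leq\sigma_r=o(\kappa_r^2)$ and
$\kappa_r\leq\kappa_1\asymp\Lambda_k(\mu)$. Until $K_2$ is chosen, the constants
$c,C$ do not depend on it. The lower bound rests on the following estimate.

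\begin{proposition}\label{weighted}
For a suitable $K_2$ and all large $\mu$,
\[
\big[\|X(\cdot,x_k)\|_\mu\big]_p\leq
C\Big(\|y\|+e^{\mu(T+2)}[\|X_T\|]_p+e^{-d\kappa_1/7}[\|u\|_{L^2}]_p\Big).
\]
The constant $C$ does not depend on $\mu$. Neither $C$ nor the threshold for $\mu$
depends on $y$ or $u$.
\end{proposition}

We measure the solution near the interfaces by the random variables
\[
N_r=\sup_{x_{r-1}\leq x\leq x_{r+1}}e^{-\kappa_r|x-x_r|}\|X(\cdot,x)\|_\mu
\quad(1\leq r\leq k),\qquad N_0=\|X(\cdot,x_0)\|_\mu,\qquad N_{k+1}=0.
\]
They have finite $p$-th moments, by (\ref{apriori}). Fix $r\in\{1,\dots,k\}$ and
drop the index from $R_r,\sigma_r,\kappa_r$. For a function $w$ of $x$, put
\[
W[w]=\big(w(x_r),\ \sigma^{-1/2}\partial_xw(x_r)\big).
\]
With $l=x_r-x_{r-1}$, define the linear forms
\[
\mathcal L_s(W_1,W_2)=e^{-l\sqrt s}\big(\partial_xS(x_r,x_{r-1};s)\,W_1
-\sqrt\sigma\,S(x_r,x_{r-1};s)\,W_2\big),\qquad s\in\{\sigma,4\sigma\}.
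\]
By (\ref{asym}), they tend to $(W_1-W_2)/2$ and $(2W_1-W_2)/4$ as $\mu\to\infty$.
Hence
\begin{equation}\label{forms}
|\mathcal L_\sigma W|+|\mathcal L_{4\sigma}W|\asymp|W|.
\end{equation}
The function $b_r-b_{r-1}$ is not constant on $E$. By irreducibility, we can fix a
permitted transition $\gamma\to\theta$ such that
\[
\Delta:=(b_r-b_{r-1})(\gamma)-(b_r-b_{r-1})(\theta)\neq0.
\]
The next lemma compares the futures with and without this transition.

\begin{lemma}\label{branch}
For a sufficiently small constant $c>0$, put
\[
\Phi=\mu^{-cK_2}N_r+e^{3\sqrt R}N_{r+1}+e^{-d\kappa/5}N_{r-1}.
\]
Let $0<\eta\leq\kappa^{-2}$ and $0<t<T-2\eta$. Let $\omega$ be a path whose jumps
all precede $t$ and whose last mode is $\gamma$. For $s\in\{\sigma,4\sigma\}$,
there is a probability density $\varphi_s\leq2/\eta$ on $(t,t+2\eta)$ such that
\[
e^{\mu t}\Big|\int\varphi_s\,\mathcal L_sW[X(\omega)]\Big|\leq
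C\kappa\eta^{-2}\Big(\Phi(\omega)
+\sum_{j=0}^2\Phi\big(\omega\oplus(t+j\eta,\theta)\big)\Big).
\]
\end{lemma}

\begin{proof}
Let $X^1$ and $X^2$ be the solutions along $\omega$ and
$\omega'=\omega\oplus(t,\theta)$, with the time origin moved to $t$. Because the
control is adapted, they have the same initial value. Put
$n_j=e^{-\mu t}(N_j(\omega)+N_j(\omega'))$ and
\[
D^+(t')=e^{-b_r(\gamma)t'}X^1(t')-e^{-b_r(\theta)t'}X^2(t'),\qquad
D^-(t')=e^{-b_{r-1}(\gamma)t'}X^1(t')-e^{-b_{r-1}(\theta)t'}X^2(t').
\]
The transforms $\widehat D^+$ and $\widehat D^-$ are entire in $s$. They solve the
homogeneous equation (\ref{ode}) on $I_r$ and on $I_{r-1}$, respectively. Moreover,
$\|D^\pm(\cdot,x)\|_\mu\leq Cn_j$ if $1\leq j\leq k$ and
$|x-x_j|\leq1/\kappa_j$. The same holds if $j=0$ and $x=x_0$.

\step1 \emph{Behind the interface.} We claim that, for
$x\in[x_r,x_r+1/\kappa]$ and $s\in[\sigma/2,5\sigma]$,
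\begin{equation}\label{behind}
|\widehat D^+(x,s)|\leq Ce^{-cR^{3/2}/\sigma}n_r+e^{3\sqrt R}n_{r+1}.
\end{equation}
We apply Lemma \ref{hardy} to $\widehat D^+(x,\cdot)$, with $s_0=-\mu$ and
$A=Cn_r$.

If $r=k$, then $\widehat D^+(1,\cdot)=0$. So $\widehat D^+(x,\cdot)$ vanishes at
the Dirichlet eigenvalues of $\partial_x^2+V$ on $(x,1)$. At least $c\sqrt\mu$ of
them lie in $[-\mu/2,\|V\|_\infty]$. Each contributes a factor at most
$1-\mu/(8\sigma)$ in Lemma \ref{hardy}(ii). Since $R=\mu$, this proves
(\ref{behind}).

If $r<k$, consider the boundary set $|\im s|\leq R$. On it,
$|s|\leq2R\leq\kappa_{r+1}^2$. Use (\ref{local}) on
$(x_{r+1}-1/\kappa_{r+1},x_{r+1})$, and then (\ref{growth}). This shows that we may
take $A'=C\kappa_{r+1}e^{\sqrt{2R}}n_{r+1}$. The harmonic measure is at least
$cR/\sigma$. Lemma \ref{hardy}(i) with $\ell=\sqrt R$ proves (\ref{behind}).

Recall that $R^{3/2}/\sigma=K_2\log\mu$. By (\ref{behind}) and (\ref{local}),
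\begin{equation}\label{behind2}
|W[\widehat D^+(s)]|\leq C\kappa\big(\mu^{-cK_2}n_r+e^{3\sqrt R}n_{r+1}\big),
\qquad\sigma/2\leq s\leq5\sigma.
\end{equation}

\step2 \emph{In front of the interface.} The function
$f(s)=e^{-l\sqrt s}\widehat D^-(x_{r-1},s)$ belongs to $H^2(\re s>0)$. On the part
$|\im s|\leq\kappa^2$ of the imaginary axis, its norm is at most $C\kappa n_r$.
This follows from (\ref{local}) on $(x_r-1/\kappa,x_r)$ and from (\ref{growth}). On
the rest of the axis, its norm is at most $Ce^{-l\kappa/\sqrt2}n_{r-1}$. Seen from
$s\in\{\sigma,4\sigma\}$, the latter set has harmonic measure at least
$c\sigma/\kappa^2$.

The Wronskian of $S(\cdot,x_{r-1};s)$ and $\widehat D^-(\cdot,s)$ is constant on
$I_{r-1}$, so $f(s)=\mathcal L_sW[\widehat D^-(s)]$. Apply Lemma \ref{hardy}(i)
with $\ell=l\kappa/2$. Since $\sigma/\kappa=K_2\log\mu$, we obtain
\begin{equation}\label{front}
|\mathcal L_sW[\widehat D^-(s)]|\leq
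C\kappa\mu^{-cK_2}n_r+Ce^{-d\kappa/5}n_{r-1}.
\end{equation}

\step3 \emph{Eliminating $X^2$.} Put $z=s+b_{r-1}(\gamma)$ and
$s'=s+b_{r-1}(\theta)-b_r(\theta)$. The definitions give
\[
\widehat D^-(s)-\widehat D^+(s')=\widehat X^1(z)-\widehat X^1(z+\Delta).
\]
Applying $\mathcal L_sW$ to the right-hand side produces
\[
\Sigma(t):=\int_0^\infty\big(e^{-zt'}-e^{-(z+\Delta)t'}\big)\,
\mathcal L_sW[X_{t+t'}(\omega)]\,dt'.
\]
By (\ref{behind2}) and (\ref{front}),
$e^{\mu t}|\Sigma(t)|\leq C\kappa\big(\Phi(\omega)
+\Phi(\omega\oplus(t,\theta))\big)$. The same holds with $t+\eta$ or $t+2\eta$ in
place of $t$.

Let $U$ be the shift $t\mapsto t+\eta$, and let
$\psi_z(t')=e^{-zt'}1_{(0,\eta)}(t')$. The kernel defining $\Sigma$ is $\Delta$
times the convolution of the two exponentials. Therefore
\[
(1-e^{-z\eta}U)(1-e^{-(z+\Delta)\eta}U)\Sigma(t)
=\Delta\int_0^{2\eta}(\psi_z*\psi_{z+\Delta})(t')\,
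\mathcal L_sW[X_{t+t'}(\omega)]\,dt'.
\]
Since $z\eta\to0$, the nonnegative function $\psi_z*\psi_{z+\Delta}$ has mass at
least $\eta^2/2$ and height at most $\eta$. Normalizing it gives $\varphi_s$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{weighted}]
We recover $N_r$ from local averages of $W$, and we estimate these averages on
nearby paths by Lemma \ref{branch}.

\step1 \emph{Sideways estimates.} Let $sw-w''=f$ on $(x_{r-1},x_{r+1})$, with
$\re s\geq-\mu$. Put $\vartheta(x)=e^{-\kappa|x-x_r|}$. If $\rho(s)\leq\kappa$,
then $|s|\leq3\kappa^2$, and solving from $x_r$ gives
\begin{equation}\label{low}
\vartheta(x)|w(x)|\leq2|W[w]|+\kappa^{-1}\int\vartheta|f|.
\end{equation}
If $\rho(s)\geq\kappa$, then $|s|\leq3\rho^2$. The Dirichlet Green function of the
interval is then $O(|s|^{-1/2}e^{-\rho|x-x'|})$, and its derivative is
$O(e^{-\rho|x-x'|})$. Hence
\begin{equation}\label{high}
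\vartheta(x)|w(x)|+|W[w]|\leq C\sigma^{-1/2}\int\vartheta|f|
+Ce^{-d\kappa/5}\big(|w(x_{r-1})|+|w(x_{r+1})|\big).
\end{equation}

Let $X^0_t=e^{-2\mu t}e^{t\partial_x^2}y$, with Dirichlet conditions. The function
$X-X^0$ starts from zero, and we extend it by zero to $t<0$. On $(\beta,1)$ it
solves the heat equation with source $aX+2\mu X^0$. Standard heat kernel bounds
give
\begin{equation}\label{free}
\sup_x\|X^0(\cdot,x)\|_\mu+\sqrt\mu\,\|X^0\|_\mu\leq C\|y\|,\qquad
|\partial_xX^0(t,x)|\leq Ct^{-3/4}e^{-2\mu t}\|y\|.
\end{equation}
Put $\widetilde W=W[X-X^0]$. By parabolic regularity,
$\|\widetilde W\|_\mu<\infty$. Split $\widetilde W=W_{\rm lo}+W_{\rm hi}$ according
to $\rho\leq\kappa$ or $\rho>\kappa$ on the line $\re s=-\mu$. Apply (\ref{low}),
(\ref{high}) and Minkowski's inequality on this line. Since $\mu\leq\sigma$, we get
\begin{equation}\label{side}
N_r\leq C\|\widetilde W\|_\mu+C\mathcal R,\qquad
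\|W_{\rm hi}\|_\mu\leq C\mathcal R,\qquad
\|\partial_tW_{\rm lo}\|_\mu\leq3\kappa^2\|\widetilde W\|_\mu,
\end{equation}
where $\mathcal R=\sigma^{-1/2}N_r+\Phi+\|y\|$.

\step2 \emph{Sampling.} Let $\delta\in(0,1)$. Choose
$\eta\in[\delta\kappa^{-2}/2,\delta\kappa^{-2}]$ such that $T/(4\eta)$ is an
integer. Put $t_i=4i\eta$ and $J_i=(t_i,t_{i+1})$, for $i\geq0$. Let
$\varphi_{i,s}\leq2/\eta$ be any probability densities on $J_i$. By Poincar\'e's
inequality,
\[
\Big\|\mathcal L_s\widetilde W-\int\varphi_{i,s}\mathcal L_s\widetilde W
\Big\|_{L^2(J_i)}\leq
C\eta\|\partial_tW_{\rm lo}\|_{L^2(J_i)}+C\|W_{\rm hi}\|_{L^2(J_i)}.
\]
Multiply by $e^{\mu t_i}$ and sum the squares, noting that $\mu\eta\leq1$. By
(\ref{side}), the first term on the right contributes at most
$C\delta\|\widetilde W\|_\mu$. We fix $\delta$ small enough to absorb it, using
(\ref{forms}). It follows that
\begin{equation}\label{sample}
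N_r\leq C\Big(\sum_{i\geq0}\ \sum_{s\in\{\sigma,4\sigma\}}\eta\,e^{2\mu t_i}
\Big|\int\varphi_{i,s}\mathcal L_s\widetilde W\Big|^2\Big)^{1/2}+C\mathcal R.
\end{equation}
All our densities will vanish on $(t_i,t_i+\eta)$. By (\ref{free}), replacing
$\widetilde W$ with $W[X]$ in (\ref{sample}) then costs at most
\[
C\|1_{t>\eta}W[X^0]\|_\mu\leq C(1+\sigma^{-1/2}\eta^{-1/4})\|y\|\leq C\|y\|.
\]
For $t_i\geq T$ we take the uniform density on $(t_i+\eta,t_i+2\eta)$. By
(\ref{apriori}), these indices contribute at most $Ce^{\mu(T+2)}\|X_T\|$.

\step3 \emph{Changing the path.} Let $t_i<T$, and let $\omega_i$ agree with
$\omega$ up to $t_i$. The difference $D=X(\omega)-X(\omega_i)$ vanishes before
$t_i$. On $(\beta,1)$ it satisfies
\[
|\partial_tD-\partial_x^2D|\leq C|D|+C1_{t>t_i}|X(\omega)|.
\]
We have $\rho\geq\kappa$ on the whole line $\re s=1/\eta$. Apply (\ref{high}) on
this line. The term containing $|D|$ is absorbed, thanks to the factor
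$\sigma^{-1/2}$. We obtain
\begin{equation}\label{change}
e^{\mu t_i}\|W[D]\|_{L^2(J_i)}\leq
C\sigma^{-1/2}A_i+C\Phi(\omega)+C\Phi(\omega_i),
\end{equation}
where
\[
A_i^2=e^{2\mu t_i}\int_{x_{r-1}}^{x_{r+1}}\int_{t_i}^\infty
\vartheta(x)^2e^{-2(t-t_i)/\eta}|X(\omega)(t,x)|^2\,dt\,dx.
\]
Summing a geometric series gives $\sum_iA_i^2\leq CN_r(\omega)^2$.

We now choose $\omega_i$. For each mode, fix a chain of at most $|E|-1$ permitted
transitions leading to $\gamma$. Append to $\omega^{t_i}$ the chain that starts at
$\Gamma_{t_i}(\omega)$, with jump times uniformly distributed over the ordered
tuples in $(t_i,t_i+\eta)$. Independently, choose $t_i^*$ uniformly in
$(t_i+\eta,t_i+2\eta)$. Put $\omega_{ij}=\omega_i\oplus(t_i^*+j\eta,\theta)$, for
$j=0,1,2$. By (\ref{paths}), averaging over $\omega$ and over these auxiliary times
gives
\begin{equation}\label{average}
\EE\,\Phi(\omega_i)^p+\EE\,\Phi(\omega_{ij})^p\leq C\eta^{-|E|}\,\EE\,\Phi^p.
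\end{equation}
The same inequality (\ref{paths}) shows that these paths almost surely avoid any
given null set.

Let $\varphi_{i,s}$ be the density given by Lemma \ref{branch} for $\omega_i$ and
$t_i^*$. Insert that lemma and (\ref{change}) into (\ref{sample}), and absorb the
terms $C\sigma^{-1/2}N_r$. This gives
\[
N_r(\omega)\leq C\|y\|+Ce^{\mu(T+2)}\|X_T(\omega)\|
+C\eta^{-3}\sum_{t_i<T}\Big(\Phi(\omega)+\Phi(\omega_i)
+\sum_{j=0}^2\Phi(\omega_{ij})\Big).
\]
Since $p\leq1$, we deduce from (\ref{average}) that
\[
\EE N_r^p\leq C\|y\|^p+Ce^{p\mu(T+2)}\EE\|X_T\|^p+C\eta^{-|E|-4}\,\EE\,\Phi^p.
\]

\step4 \emph{Crossing the interfaces.} For large $\mu$ we have
$\eta^{-1}\leq\mu^{3^k}$. Choose $K_2$ such that $cK_2p>3^k(|E|+4)$, where $c$ is
the constant in $\Phi$. The term of $\Phi$ containing $N_r$ is then absorbed. In
the other two terms, powers of $\mu$ are dominated by the exponentials. Put
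$\mathcal N_r=[N_r]_p$ and $M=C(\|y\|+e^{\mu(T+2)}[\|X_T\|]_p)$. We have shown that
\[
\mathcal N_r\leq e^{4\sqrt{R_r}}\mathcal N_{r+1}
+e^{-d\kappa_r/6}\mathcal N_{r-1}+M,\qquad1\leq r\leq k.
\]
Let $M'=M+e^{-d\kappa_1/6}\mathcal N_0$. Since $4\sqrt{R_{r-1}}=d\kappa_r/12$,
induction on $r$ gives
\[
\mathcal N_r\leq2e^{4\sqrt{R_r}}\mathcal N_{r+1}+4M'.
\]
In particular, $\mathcal N_k\leq4M'$. Finally, (\ref{apriori}) gives
$\mathcal N_0\leq Ce^{\mu(T+1)}(\|y\|+[\|u\|_{L^2}]_p)$. Since $\mu=o(\kappa_1)$,
the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Choose a Dirichlet eigenfunction $\phi$ of $\partial_x^2+V$ on $I_k$, with
eigenvalue $\lambda$, such that $\int_{I_k}y\phi\neq0$. Along each path,
\begin{equation}\label{mode}
\frac d{dt}\int_{I_k}X\phi=(\lambda+b_k(\Gamma_t))\int_{I_k}X\phi
+\phi'(x_k)X(t,x_k).
\end{equation}
Since $X_{T+1}=0$,
\[
\Big|\int_{I_k}y\phi\Big|\leq C_\phi\int_0^{T+1}|X(t,x_k)|\,dt
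\leq C_\phi\,\mu^{-1/2}\|X(\cdot,x_k)\|_\mu.
\]
Assume that $[\|X_T\|]_p\leq\varepsilon$, and take
$\mu=\log(1/\varepsilon)/(T+2)$. Proposition \ref{weighted} gives, for some
$c_y>0$,
\[
c_y\sqrt\mu\leq\|y\|+1+e^{-d\kappa_1/7}[\|u\|_{L^2}]_p.
\]
For small $\varepsilon$, this forces $[\|u\|_{L^2}]_p\geq e^{d\kappa_1/7}$. It
remains to recall that $\kappa_1\asymp\Lambda_k(\log1/\varepsilon)$.
\end{proof}

\subsection{First Application: Approximate Controllability vs.\ Exact
Null-Controllability}\label{S34}

\begin{theorem}\label{noneq}
Let $T>0$ and $0<p\leq\infty$.

(i) The system (\ref{eq}) is approximately controllable.

(ii) It is exactly null-controllable in $L^p$ if and only if $k=0$. Moreover, if
$\mathcal C_p(y,0)<\infty$, then $y$ vanishes on every side that contains an
interface.
\end{theorem}

\begin{proof}
(i) Let $\xi$ be orthogonal to all the states reached from $y=0$. Solve
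$\partial_tz+\partial_x^2z+az=0$, $z_T=\xi$, path by path with Dirichlet
conditions. Put $Y_t=\EE[z_t\,|\,\mathcal F_t]$. By duality and continuity of $z$,
we have $Y_t=0$ on $(\alpha,\beta)$ for all $t<T$.

Assume that $Y_t=0$ on $(\alpha,x_r)$ for all $t<T$. Fix $t_0<T$ and
$A\in\mathcal F_{t_0}$. For $t\geq t_0$, put
$w(t)=\EE[1_Ag_r(t)z_t]=\EE[1_Ag_r(t)Y_t]$. Then
\[
\partial_tw+\partial_x^2w+Vw
=\EE\big[1_Ag_r(t)\big(b_r(\Gamma_t)-b(\Gamma_t,x)\big)Y_t\big].
\]
The right-hand side vanishes on $(\alpha,x_{r+1})$, and $w=0$ on $(\alpha,\beta)$.
By (D2) and continuity, $w(t_0)=0$ on $(\alpha,x_{r+1})$. Since $A$ is arbitrary,
$Y_{t_0}=0$ there. Induction on both sides gives $Y_t=0$ for all $t<T$. Hence
$\EE[1_A\xi]=0$ for all $A\in\bigcup_{t<T}\mathcal F_t$. There is almost surely no
jump at $T$, so $\xi=0$.

(ii) If $k=0$, Step 4 in the proof of Theorem \ref{main}(i) leaves no error. It
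gives $X_T=0$ and $\|u\|_{L^2}\leq C\|y\|$ along every path.

Conversely, suppose that the right side has an interface and that
$\mathcal C_p(y,0)<\infty$. We may assume $p\leq1$. For the corresponding control,
Proposition \ref{weighted} shows that $[\|X(\cdot,x_k)\|_\mu]_p$ stays bounded as
$\mu\to\infty$. Hence $X(\cdot,x_k)=0$ almost surely. Apply (\ref{mode}) to every
eigenfunction and use $X_T=0$. This gives $X=0$ on $(0,T)\times I_k$. By (D2),
applied path by path, $X=0$ on $(0,T)\times(\beta,1)$. Thus $y=0$ on $(\beta,1)$.
\end{proof}

\begin{example}
Let the mode switch at rate $1$ between $0$ and $1$, and let
$(\alpha,\beta)=(\frac18,\frac14)$. Take $a(\gamma,x)=-a_0\gamma1_I(x)$, where
$a_0>0$ is arbitrary. This describes a degradation that is turned on and off in the
region $I$. Put $m=\log(1/\varepsilon)$. The system is approximately controllable
in all three cases below.

\noindent\textbf{a) $I=(\frac14,1)$.} Here $k=0$, and the system is exactly
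null-controllable.

\noindent\textbf{b) $I=(\frac12,1)$.} Here $k=1$. Exact null-controllability fails,
and $\log\mathcal C_2(\varepsilon)\asymp m^{3/2}/\log^2m$.

\noindent\textbf{c) $I=(\frac12,\frac34)$.} Here $k=2$, and
$\log\mathcal C_2(\varepsilon)\asymp m^{9/2}/\log^8m$.

\noindent So shrinking the random region can make the system much harder to
control.
\end{example}

\begin{remark}
The obstruction disappears if any one of three features is removed. Each claim
follows from (D1). If the chain makes at most $M$ jumps, as in \cite{G}, one
restarts a null control of duration $T/(M+1)$ after each jump. If no moment is
required, one gives the $n$-th attempt the duration $2^{-n}T$, and almost surely
one attempt is completed. If the controller sees the chain a fixed positive time
ahead, the potential is known on an initial time interval and (D1) applies there.
\end{remark}

\subsection{Second Application: Layered Media in Higher Dimension}\label{S35}

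\begin{corollary}
Let $\mathcal D$ be a smooth, bounded, connected open set in a Euclidean space, and
let $\mathcal D'\subset\mathcal D$ be open and nonempty. Consider the Dirichlet
heat equation on $(0,1)\times\mathcal D$, controlled from
$(\alpha,\beta)\times\mathcal D'$. Let its potential be $a(\Gamma_t,x)$ as above,
where $x$ is the first coordinate. If $k\geq1$, then
$\log\mathcal C_p(\varepsilon)\asymp\Lambda_k(\log1/\varepsilon)$ for every
$0<p\leq\infty$. In particular, this system is not exactly null-controllable in any
$L^p$.
\end{corollary}

\begin{proof}
Let $(\lambda_j,\phi_j)$ be the Dirichlet eigenpairs of minus the Laplacian on
$\mathcal D$. Projection on $\phi_1$ gives (\ref{eq}) with the potential
$a-\lambda_1$. The lower bound follows.

For the upper bound, put $\Lambda=\Lambda_k(\log1/\varepsilon)$ and
$\lambda_*=K_3\Lambda$, with $K_3$ a large constant. Write $y=\sum_jy_j\phi_j$. For
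$\lambda_j\leq\lambda_*$, let $u_j$ be the control of Theorem \ref{main}(i) for
$y_j$, with horizon $T/2$ and precision $\varepsilon^2$. The spectral inequality of
\cite{LR} and \cite{LeZ} states that
\[
\|\phi\|_{L^2(\mathcal D)}\leq Ce^{C\sqrt{\lambda_*}}\|\phi\|_{L^2(\mathcal D')}
\qquad\text{for }\phi\in\operatorname{span}\{\phi_j:\lambda_j\leq\lambda_*\}.
\]
By duality, the orthogonal projection from $L^2(\mathcal D')$ to this span has a
linear right inverse of norm at most $Ce^{C\sqrt{\lambda_*}}$. On $(0,T/2)$, apply
this right inverse to $\sum_{\lambda_j\leq\lambda_*}e^{-\lambda_jt}u_j\phi_j$. Use
no control afterwards.

For $\|y\|\leq1$, this defines an admissible control of norm at most
$e^{C\Lambda+C\sqrt{\lambda_*}}$. At time $T$, the components with
$\lambda_j\leq\lambda_*$ have total norm at most $C\varepsilon^2$. The others have
total norm at most $C\exp(C\Lambda+C\sqrt{\lambda_*}-\lambda_*T/2)$. This is less
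than $\varepsilon^2$ if $K_3$ is large.
\end{proof}

\end{document}
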